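# THE COST OF NONCONVEX COMPONENTS IN RANDOM RESHUFFLING: A TIGHT DIMENSION-DEPENDENT PHASE TRANSITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Random Reshuffling (RR) is stochastic gradient descent in which each epoch visits the $n$ components in a new random order. Suppose the components are smooth but possibly nonconvex, and their average is strongly convex with condition number $\kappa$. Constant-stepsize RR was recently shown to need about $\max\{\kappa,\kappa^2/n\}$ epochs to reduce its initial error. The hard instance has dimension exponential in $n$, and it was left open whether a fixed dimension suffices. We show that it does not, and we determine the dependence on the dimension. For every $d\ge4$, the number of epochs that is necessary and sufficient is, up to polylogarithmic factors,
$$\max\Big\{\kappa\sqrt{\min\{d,n\}/n},\ \kappa^2/n\Big\}.$$
For $d\ge5$ we also obtain the tight last-iterate rate at all epoch counts beyond this threshold. It contains a new phase in which RR converges at the rate of with-replacement SGD without component convexity. In particular, RR is never slower than SGD in fixed dimension, up to polylogarithmic factors. Our lower bound also covers the previously excluded crossover range $\kappa\asymp n$. It reduces the dimension of the worst case from exponential to linear in $n$, which is optimal up to logarithms.

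## 1 INTRODUCTION

Consider minimizing an average of $n$ smooth functions of $d$ variables:
$$\min_{x\in\mathbb R^d}F(x):=\frac1n\sum_{i=1}^nf_i(x).\tag{1}$$
With-replacement SGD (SGD) follows the gradient of an independently sampled component at each update. Random Reshuffling (RR) samples a uniform permutation $\sigma_k$ of $[n]$ for each epoch $k=1,\dots,K$, independently across epochs, and sets
$$x_i^k=x_{i-1}^k-\eta\nabla f_{\sigma_k(i)}(x_{i-1}^k)\quad(i=1,\dots,n),\qquad x_0^{k+1}=x_n^k.\tag{2}$$

Anonymous (2026) characterizes the worst-case last-iterate squared distance of (2) for strongly convex $F$. Without component convexity, that characterization is governed by
$$K_{\rm nc}:=\max\{\kappa,\ \kappa^2/n\}.$$
Below $K_{\rm nc}$ epochs RR may make no progress, and above it the error decays as $1/K^2$. SGD needs only $\kappa^2/n$ epochs to make progress, so RR can be much slower when $n\gg\kappa$.

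The instance behind this separation has one coordinate for every subset of $[n]$ of size $\lfloor n/2\rfloor$. Appendix D.1 of that paper leaves two problems open: to prove the same lower bound in fixed dimension, and to cover the range $n<\kappa<1024n\log_2n$. We settle both by characterizing RR as a function of $d$.

### 1.1 Summary of Contributions

Write $\bar d:=\min\{d,n\}$ and
$$K_d:=\max\Big\{\kappa\sqrt{\bar d/n},\ \kappa^2/n\Big\}.$$

- **Above the threshold.** RR satisfies the usual SGD guarantee for stepsizes up to about $\min\{\mu/L^2,\,1/(L\sqrt{nd})\}$ (Theorem 3.2). This lowers the epoch requirement of Anonymous (2026, Theorem 4.1) from $K_{\rm nc}$ to $K_d$, a gain of up to $\sqrt{n/d}$, under the same assumptions. The resulting rate is tight (Theorem 3.1).
- **Below the threshold.** For $K\lesssim K_d$, one instance in $\mathbb R^d$ defeats every constant stepsize with probability at least $9/10$ (Theorem 3.3). No relation between $\kappa$ and $n$ is required, and the $\kappa^2/n$ branch has no logarithmic loss. In dimension $7n+6$, failure occurs for every sequence of permutations.

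| Epochs | Anonymous (2026), unrestricted dimension | This paper, dimension $d\ge5$ |
|---|---|---|
| $K\lesssim K_d$ | $\Omega(D^2)$ | $\Omega(D^2)$ |
| $K_d\lesssim K\lesssim K_{\rm nc}$ | $\Omega(D^2)$ | $\widetilde\Theta\big(G_*^2/(\mu^2nK)\big)$ |
| $K\gtrsim K_{\rm nc}$ | $\widetilde\Theta\big(K_{\rm nc}G_*^2/(\mu^2nK^2)\big)$ | the same (quoted) |

Table 1: Worst-case last-iterate squared distance without component convexity. The earlier $\Omega(D^2)$ bounds use exponential dimension when $\kappa\le n$ and omit the crossover range.

## 2 PROBLEM SETUP AND RELATED WORK

All norms are Euclidean unless marked otherwise. A function is $L$-smooth if its gradient is $L$-Lipschitz. It is $\mu$-strongly convex if it remains convex after subtracting $\frac\mu2\|x\|^2$. We use one assumption.

**Assumption 2.1.** The components $f_1,\dots,f_n:\mathbb R^d\to\mathbb R$ are $L$-smooth and their average is $\mu$-strongly convex, where $0<\mu\le L$ and $n\ge2$.

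Let $x^*$ minimize $F$, and put
$$\kappa:=\frac L\mu,\qquad D:=\|x_0-x^*\|,\qquad G_*^2:=\frac1n\sum_{i=1}^n\|\nabla f_i(x^*)\|^2,\qquad T:=nK.$$
An *instance* is a finite sum satisfying Assumption 2.1 together with an initial point, having the prescribed values of $D$ and $G_*$. For $G_*>0$, let
$$\Lambda:=2\max\{2,\ \log(1+\mu^2T^2D^2/G_*^2)\}.$$
The letters $c$ and $C$ denote positive numerical constants, and $C$ may change between occurrences. The symbols $\lesssim,\gtrsim,\asymp,\widetilde\Theta$ hide polylogarithmic factors and appear only in discussion.

### 2.1 Related Work

**With component convexity.** Nagaraj et al. (2019) and Mishchenko et al. (2020) prove $\widetilde{\mathcal O}(1/(nK^2))$ rates after sufficiently many epochs. Safran & Shamir (2021) and Cha et al. (2023) give lower bounds that track the condition number. Liu (2026) permits stepsizes of order $1/L$. Chen & Zhang (2026) and Liu et al. (2026) obtain last-iterate guarantees at nearly this scale, and Anonymous (2026) obtains the tight squared-distance rate. These large-stepsize results all assume convex components.

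**Without component convexity.** The guarantee of Ahn et al. (2020) requires $K\gtrsim\kappa$, and that of Li (2026, Corollary 3.7) requires $K\gtrsim\kappa^2$. The closest work is Anonymous (2026), whose upper bound requires $K\gtrsim K_{\rm nc}$. All three use stepsizes $\mathcal O(1/(nL))$.

The initialization lower bound of Anonymous (2026, Theorem 4.2) is proved in two ranges:

- for $K\le\kappa^2/(16384n)$ when $\kappa\ge1024n\log_2n$, in dimension four;
- for $K\le\kappa/(1024(1+\log n))$ when $\kappa\le n$, in exponential dimension.

**Techniques.** Bounding the sampling bias by exchanging two entries of the permutation follows Nagaraj et al. (2019) and Sherman et al. (2021). The same device is used by Liu (2026) and Anonymous (2026). Shamir (2016) controls this bias by uniform convergence. We apply uniform convergence to the growth rate of the perturbation caused by the exchange.

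Our lower bound borrows from Anonymous (2026) the plan of recording the first half of the last epoch and amplifying a seed during the second half. Replacing exponentially many coordinates by nearly orthogonal vectors is an idea from stochastic convex optimization (Feldman, 2016; Schliserman et al., 2024). We also use the observation that gradients of scale-invariant functions increase the norm and counteract weight decay (van Laarhoven, 2017; Arora et al., 2019).

## 3 CONVERGENCE WITHOUT COMPONENT CONVEXITY IN DIMENSION $d$

Section 3.1 gives the rate above $K_d$ and the obstruction below it. Section 3.2 compares the outcome with SGD.

### 3.1 Convergence of Random Reshuffling

Define
$$\mathcal R:=\frac{G_*^2}{\mu^2nK}\min\Big\{1,\frac{K_{\rm nc}}K\Big\}.$$
The first theorem says that the worst-case error is $\widetilde\Theta(\mathcal R)$ for all $K\gtrsim K_d$.

**Theorem 3.1** (RR in dimension $d$). *There are numerical constants $C,c>0$ such that the following holds. Let $G_*>0$ and*
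$$K\ge C\Lambda\max\left\{\frac{\kappa^2}n,\ \kappa\min\Big\{1,\sqrt{\frac{d(\Lambda+\log2n)}n}\Big\}\right\}.\tag{3}$$
*On every instance in $\mathbb R^d$, RR with $\eta=\Lambda/(\mu nK)$ satisfies*
$$\mathbb E\|x_n^K-x^*\|^2\le C\Lambda^2\,\mathcal R.$$
*If also $d\ge5$, $n\ge16$ is even, $\kappa\ge4096$ and $D^2\ge\mathcal R$, then some instance in $\mathbb R^d$ satisfies $\mathbb E\|x_n^K-x^*\|^2\ge c\mathcal R$ for every constant $\eta>0$.*

The proof is in Appendix D. The upper bound for $K\gtrsim K_{\rm nc}$ and the noise lower bounds come from Anonymous (2026). The new range $K_d\lesssim K\lesssim K_{\rm nc}$ rests on the next result.

**Theorem 3.2** (Upper bound with large stepsizes). *There are numerical constants $C,c>0$ such that the following holds under Assumption 2.1. Put $H:=\log(2n)+\eta\mu n$, and suppose that*
$$0<\eta\le c\min\Big\{\frac\mu{L^2},\ \frac1{L\sqrt{ndH}}\Big\}.\tag{4}$$
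*Then the RR iterate $x_\tau$ after any number $\tau\ge0$ of updates satisfies*
$$\mathbb E\|x_\tau-x^*\|^2\le e^{-\eta\mu\tau}D^2+\frac{C\eta G_*^2}\mu.$$

The proof is in Appendix C. With nonconvex components, changing one update can perturb the end of an epoch by a factor $e^{\eta Ln}$. This is why earlier analyses take $\eta\lesssim1/(nL)$. However, when $s$ components remain, their average curvature is within about $L\sqrt{d/s}$ of that of $F$, uniformly over the relevant points and directions. Summing over $s$ replaces the exponent $\eta Ln$ by about $\eta L\sqrt{nd}$.

The next theorem shows that this dependence on $d$ is necessary.

**Theorem 3.3** (Initialization lower bound in dimension $d$). *There are numerical constants $C,c>0$ such that the following holds. Let $n\ge4$, $d\ge4$, $G_*\ge0$, $D>0$, and*
$$1\le K\le c\max\Big\{\frac{\kappa^2}n,\ \frac{\kappa}{\log n}\sqrt{\frac{\bar d}n}\Big\}.\tag{5}$$
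*There is an instance in $\mathbb R^d$ on which, for every constant $\eta>0$, RR satisfies*
$$\mathbb P\big(\|x_n^K-x^*\|^2\ge D^2/6\big)\ge9/10.$$
*The instance can be chosen so that $\|x_n^K-x^*\|^2\ge D^2/6$ for every $\eta>0$ and every sequence of permutations in either of two cases:*

*(a) $\kappa\ge Cn$;*

*(b) $d\ge7n+6$ and $K\le cK_{\rm nc}/\log n$.*

The proof, in Appendix B, uses two constructions. A planar one keeps the iterate away from the minimizer whenever $\eta\gtrsim\mu/L^2$. The other divides the components into about $\bar d$ groups and detects which groups are underrepresented halfway through the last epoch. Their total deficit is of order $\sqrt{n\bar d}$, and RR must make it up before the epoch ends. Assigning negative curvature to those groups produces growth $\exp(\Omega(\eta L\sqrt{n\bar d}))$, which outweighs the contraction over all $K$ epochs.

These theorems answer both open problems. Theorem 3.3 covers the crossover range. Theorem 3.2 rules out a fixed-dimensional version of the $K_{\rm nc}$ lower bound, as follows.

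Take $G_*=0$, $\kappa=\sqrt n$ and $\eta=A/(\mu nK)$ for a constant $A\ge1$. Every instance then has expected squared error at most $e^{-A}D^2$ as soon as
$$K\ge CA\sqrt{d(A+\log2n)}.$$
An instance that retains a fixed fraction of $D^2$ for order $\kappa/\log n$ epochs must therefore have $d=\Omega(n/\log^3n)$. Thus the linear dimension in (b) is optimal up to logarithms.

### 3.2 Comparison with With-replacement SGD

Under Assumption 2.1, constant-stepsize SGD needs $K\gtrsim\kappa^2/n$ to make progress, and then has rate $\widetilde\Theta(G_*^2/(\mu^2nK))$. Both lower bounds hold in dimension at most two (Anonymous, 2026, Propositions 4.3 and 4.4). Since $K\ge1$, the comparison depends on whether $K_d$ exceeds $\max\{1,\kappa^2/n\}$. This happens exactly when $\bar d$ exceeds
$$d_{\rm crit}:=\max\{\kappa^2/n,\ n/\kappa^2\}.$$
The statements below concern worst-case rates, up to polylogarithmic factors.

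**Case 1: $\bar d\lesssim d_{\rm crit}$.** The two methods start making progress after the same number of epochs. RR matches SGD until $K\asymp K_{\rm nc}$ and is faster afterwards. This case includes every fixed dimension, and every dimension when $\kappa\ge n$.

**Case 2: $\bar d\gg d_{\rm crit}$.** For $\max\{1,\kappa^2/n\}\lesssim K\lesssim\kappa\sqrt{\bar d/n}$, RR can retain its initial error while SGD converges. The two rates agree for $\kappa\sqrt{\bar d/n}\lesssim K\lesssim\kappa$, and RR is faster for $K\gtrsim\kappa$. The middle phase disappears at $d\asymp n$, where the dimension-free picture is recovered.

## 4 CONCLUSION

The number of epochs that constant-stepsize RR needs with nonconvex components is $\max\{\kappa\sqrt{\min\{d,n\}/n},\kappa^2/n\}$, up to polylogarithmic factors. Its disadvantage relative to SGD begins at $d\asymp d_{\rm crit}$, grows as $\sqrt d$, and saturates at $d\asymp n$. We have not determined the exact logarithmic factors, and our lower bounds do not cover varying stepsizes or $d\le3$.

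## A OVERVIEW OF THEORETICAL RESULTS

Appendix B proves Theorem 3.3, Appendix C proves Theorem 3.2, and Appendix D deduces Theorem 3.1. Throughout,
$$\alpha:=\eta L,\qquad\beta:=\eta\mu=\alpha/\kappa.$$

We use the maximal Azuma–Hoeffding inequality and the following comparison (Hoeffding, 1963, Theorem 4). The expectation of a continuous convex function of a sample sum is no larger under sampling without replacement than under sampling with replacement. In particular, Hoeffding's exponential-moment and tail bounds hold without replacement.

Only Appendix D uses the next statement.

**Theorem A.1** (Anonymous, 2026).

*(i) (Theorem A.7 there, with the constants from its proof.) Under Assumption 2.1, if $G_*>0$ and $K\ge32\Lambda K_{\rm nc}$, then $\eta=\Lambda/(\mu nK)$ gives $\mathbb E\|x_n^K-x^*\|^2\le(1+136\Lambda^2)K_{\rm nc}G_*^2/(\mu^2nK^2)$.*

*(ii) (Theorem A.4 there.) For even $n$, $K\ge1$ and $\kappa\ge4096$, some instance in $\mathbb R^4$ has $\mathbb E\|x_n^K-x^*\|^2\ge2^{-32}\min\{D^2,\frac{G_*^2}{\mu^2nK}\min\{1,\kappa/K\}\}$ for every $\eta>0$.*

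*(iii) (Theorem A.8 there.) For even $n\ge16$, $K\ge K_{\rm nc}$ and $\kappa\ge4096$, some instance in $\mathbb R^5$ has $\mathbb E\|x_n^K-x^*\|^2\ge2^{-33}\min\{D^2,K_{\rm nc}G_*^2/(\mu^2nK^2)\}$ for every $\eta>0$.*

## B INITIALIZATION LOWER BOUND

Here updates are numbered consecutively, so the final iterate is $x_T$. A *block* is a finite sum satisfying Assumption 2.1 whose component gradients all vanish at $0$, together with a nonzero initial point. Replacing each $f_i(x)$ by $s^2f_i(x/s)$ and $x_0$ by $sx_0$ multiplies every trajectory by $s$ and preserves $L$ and $\mu$. A block can therefore be given any initial norm.

**Lemma B.1** (Planar block $F_1$). *There are numerical constants $C_0,C_1\ge1$ such that, for $n\ge4$ and $\kappa\ge C_1$, some block in $\mathbb R^2$ has the following properties.*

*(i) If $\alpha\le\kappa/(4T)$, then $\|x_T\|^2\ge\|x_0\|^2/2$ for all permutations.*

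*(ii) If $C_0/\kappa\le\alpha\le2$, the same inequality holds with probability at least $1-2Te^{-\kappa/(147C_1)}$. It holds for all permutations if $\kappa\ge C_1n$.*

For the second block, partition $[n]$ into $B\le n$ groups $P_1,\dots,P_B$ whose sizes $n_j$ differ by at most one. Let $m:=\lfloor n/2\rfloor$. Let $Y_j$ count the members of $P_j$ among $\sigma_K(1),\dots,\sigma_K(m)$. The total deficit halfway through the last epoch is
$$X:=\sum_{j=1}^B\Big(\frac{mn_j}n-Y_j\Big)_+.$$

**Lemma B.2** (Amplifying block $F_2$). *There is a numerical constant $C_2$ such that, for $n\ge10$, $\kappa\ge80$, $K\ge1$ and $1\le B\le n$, some block in $\mathbb R^{7B+2}$ has the following property. For every $\alpha\in[\kappa/(4T),2]$, we have $\|x_T\|\ge\|x_0\|$ on every sequence of permutations satisfying*
$$X\ge\frac{\alpha n}{27}+C_2\frac{T\log T}\kappa.\tag{6}$$

**Lemma B.3** (Size of the deficit). *If $4\le B\le n$, then $\mathbb P(X\ge\sqrt{nB}/68)\ge1-1156/B$. If $B=n$, then $X\ge2n/9$ for every permutation.*

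### B.1 Proof of Theorem 3.3

We choose $c$ sufficiently small in terms of $C_0,C_1,C_2$, and in particular $c\le1/(4C_0)$. Condition (5) implies $\kappa\ge c^{-1/2}\log n$ and $K\le\kappa^2$. For small $c$ we therefore have $\kappa\ge\max\{80,C_1\}$, and the failure probability in Lemma B.1(ii) is at most
$$2n\kappa^2e^{-\kappa/(147C_1)}\le1/10.$$

Let $F_3$ be the scalar block whose components all equal $Lv^2/2$. Each update multiplies $v$ by $1-\alpha$. The stepsizes are divided as follows.

- **Small stepsize regime**, $\alpha\le\kappa/(4T)$: Lemma B.1(i) applies.
- **Moderate stepsize regime I**, $\kappa/(4T)<\alpha<C_0/\kappa$ with $\alpha\le2$: we will use $F_2$.
- **Moderate stepsize regime II**, $C_0/\kappa\le\alpha\le2$: Lemma B.1(ii) applies.
- **Large stepsize regime**, $\alpha>2$: the norm in $F_3$ never decreases.

Place $F_1$, $F_3$ and, when needed, $F_2$ on separate coordinates. Divide the initial squared norm $D^2$ equally among them. Add a coordinate $\zeta$, initialized at $0$, with components $\mu\zeta^2/2+b_i\zeta$, where $b_1=-b_2=G_*\sqrt{n/2}$ and all other $b_i$ vanish. Fill any remaining dimensions with the quadratic $\frac\mu2\|\cdot\|^2$, initialized at $0$.

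This is an instance with $x^*=0$, and it does not depend on $\eta$. The blocks evolve separately. If any one of them retains half its squared norm, then $\|x_T\|^2\ge D^2/6$.

**Case $T\le\kappa^2/(4C_0)$.** Moderate regime I is empty, so we omit $F_2$ and four dimensions suffice. If $\kappa\ge C_1n$, then (5) gives $T\le c\kappa^2$. We are then in this case, and all the bounds hold for every permutation. This proves (a).

**Case $T>\kappa^2/(4C_0)$.** Now $K>c\kappa^2/n$, so (5) gives
$$\frac{T\log n}\kappa\le c\sqrt{n\bar d}.\tag{7}$$
It follows that $\kappa<4C_0T/\kappa\le\sqrt{n\bar d}$, and then that $1\le K\le c\kappa\sqrt{\bar d/n}\le c\bar d$. Hence $\bar d\ge1/c$ and $\log T\le2\log n$.

Include $F_2$ with $B:=\min\{n,\lfloor(d-6)/7\rfloor\}$, so that $B\ge\bar d/8$. The construction uses $7B+6\le d$ dimensions. In moderate regime I, (7) bounds the right side of (6) by
$$(C_0+2C_2)\frac{T\log n}\kappa\le(C_0+2C_2)\,c\sqrt{8nB}\le\frac{\sqrt{nB}}{68}.$$
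By Lemma B.3, (6) holds with probability at least $1-1156/B\ge9/10$. This proves the main assertion.

**Proof of (b).** By (a), we may assume $\kappa<C_1n$. For small $c$ this gives $n\ge10$ and $K\le cC_1\kappa/\log n\le n$. Include $F_2$ with $B=n$. For every $\alpha\le2$, the right side of (6) is at most
$$2n/27+2cC_1C_2n\le2n/9\le X.$$
Thus $F_2$ covers all $\alpha\in[\kappa/(4T),2]$ for every sequence of permutations. The bounds for the small and large regimes already hold for every sequence. ∎

### B.2 Construction of $F_1$: Proof of Lemma B.1

Fix a $C^\infty$ map $\Psi:\mathbb R^2\to\mathbb R^2$ that vanishes near $0$ and equals $x/\|x\|$ for $\|x\|\ge1/4$. Its second derivatives are bounded. Choose a numerical $\varepsilon\in(0,1/100]$ such that $\varepsilon\langle v,\Psi\rangle$ is $\frac12$-smooth for every unit vector $v$. Set $C_0:=56/\varepsilon^2$ and $C_1:=2/\varepsilon^2$.

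Let $v_1,\dots,v_n$ consist of $\lfloor n/4\rfloor$ copies of each of $e_1,-e_1,e_2,-e_2$, with the remaining vectors zero. Say that $i$ has *type 1* if $v_i=\pm e_1$ and *type 2* if $v_i=\pm e_2$. Each type accounts for at least $2/7$ of the indices. Define
$$f_i(x):=\frac\mu2\|x\|^2+\varepsilon L\langle v_i,\Psi(x)\rangle,\qquad x_0:=e_1.$$
These components are $L$-smooth, have zero gradient at $0$, and average to $\frac\mu2\|x\|^2$.

**One update.** Suppose $r:=\|x\|\ge1/2$. Put $\hat x:=x/r$ and $s:=\|v_i-\langle v_i,\hat x\rangle\hat x\|^2$. The update with component $i$ is
$$x^+=(1-\beta)x-\frac{\varepsilon\alpha}r\big(v_i-\langle v_i,\hat x\rangle\hat x\big).$$
Its two terms are orthogonal, so
$$\|x^+\|^2=(1-\beta)^2r^2+\varepsilon^2\alpha^2s/r^2.\tag{8}$$
If $\beta\le1/(4T)$, induction gives $\|x_t\|^2\ge(1-\beta)^{2t}\ge1/2$ for $t\le T$. This proves (i).

Now let $C_0/\kappa\le\alpha\le2$, and put $\Phi(x):=\langle e_2,\hat x\rangle^2$. Then $s=\Phi(x)$ for type 1, $s=1-\Phi(x)$ for type 2, and $s=0$ otherwise. The update turns $x$ through an angle
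$$\vartheta\le\frac{\varepsilon\alpha\sqrt s}{(1-\beta)r^2}\le8\varepsilon\alpha\sqrt s.$$
For $v_i\ne0$, the quantity $\sqrt s$ is the absolute sine of the angle between $x$ and $v_i$, which is 1-Lipschitz in that angle. For $v_i=0$ the direction does not change. In both cases,
$$|\Phi(x^+)-\Phi(x)|\le2\sqrt s\,\vartheta+\vartheta^2\le\alpha s/4.\tag{9}$$

**One window.** Call a window of $\ell\le\kappa/C_1$ consecutive updates *balanced* if each type occurs in it at least $\ell/7$ times. We claim that a balanced window starting with $r^2\ge1/2$ also ends with $r^2\ge1/2$.

We have $2\beta\ell\le2\varepsilon^2\le1/2$. By (8), $r^2\ge1/4$ throughout the window. For the same reason, if $r^2\ge1$ at any time in the window, then $r^2\ge1/2$ at its end. We may therefore assume $r<1$ throughout.

Let $s_t$ denote the values of $s$ in the window. If $\sum_ts_t<1/\alpha$, then (9) keeps $\Phi$ within $1/4$ of its starting value. Either $\Phi\ge1/4$ throughout or $1-\Phi\ge1/4$ throughout, and balance gives $\sum_ts_t\ge\ell/28$. Thus in all cases $\sum_ts_t\ge\min\{1/\alpha,\ell/28\}$.

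By (8), the net change of $r^2$ is at least
$$-\frac{2\alpha\ell}\kappa+\varepsilon^2\min\Big\{\alpha,\frac{\alpha^2\ell}{28}\Big\}\ge0.$$
The last inequality uses $\ell\le\varepsilon^2\kappa/2$ and $\alpha\ge56/(\varepsilon^2\kappa)$. This proves the claim.

**All windows.** If $\kappa\ge C_1n$, every epoch is a balanced window, whatever its permutation.

Otherwise let $\ell_0:=\lfloor\kappa/C_1\rfloor$, and divide each epoch into $\lceil n/\ell_0\rceil$ windows whose lengths differ by at most one. Each length $\ell$ is at most $\ell_0$ and at least $\max\{1,\lfloor\ell_0/2\rfloor\}\ge\kappa/(6C_1)$. By Hoeffding's inequality, a window is unbalanced with probability at most $2e^{-2\ell/49}$. A union bound over at most $T$ windows proves (ii). ∎

### B.3 Construction of $F_2$: Proof of Lemma B.2

The block has a recorder $w=(p,q,y_1,\dots,y_B)\in\mathbb R^{B+2}$ and an amplifier $z\in\mathbb R^{6B}$. They start at $w_0=(1,\dots,1)$ and $z_0=0$. Put
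$$t_*:=(K-1)n+m,\qquad\xi:=2\beta,\qquad\mathcal J:=[1/(2T),\,1/20].$$
Every stepsize in the lemma has $\xi\in\mathcal J$.

**The recorder.** Define
$$R_i(w):=\mu p^2+2\mu q^2+\mu\sum_{j=1}^B\big(1+\mathbb 1\{i\in P_j\}\big)y_j^2.$$
Suppose $t$ gradient steps have been taken on these quadratics, $N_j$ of them from group $P_j$. Then $t=|N|:=\sum_jN_j$, and the coordinatewise negative logarithm of $w$ is
$$\omega(\xi,N):=\Big(t\nu,\ \ t\nu+t\upsilon,\ \ (t\nu+N_j\upsilon)_{j\le B}\Big),$$
where
$$\nu=\nu(\xi):=-\log(1-\xi),\qquad\upsilon=\upsilon(\xi):=\log\frac{1-\xi}{1-2\xi}.$$

This vector determines $N$ even when the stepsize is unknown. Specifically, with $\delta:=1/(100T^2)$, we claim that
$$\|\omega(\xi,N)-\omega(\tilde\xi,\tilde N)\|_\infty>\delta\tag{10}$$
whenever $\xi,\tilde\xi\in\mathcal J$, $N\ne\tilde N$ are nonnegative integer vectors, and $|N|=t_*$.

To prove this, let $g(x):=-\log(1-x)/x=\sum_{l\ge0}x^l/(l+1)$. On $[0,1/10]$ we have $1\le g\le1.1$, and $g'$ is increasing with $g'\ge1/2$. The ratio $\varrho:=\upsilon/\nu=2g(2\xi)/g(\xi)-1$ therefore lies in $[1,2]$ and satisfies
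$$\varrho'(\xi)=\frac{2\,[2g'(2\xi)g(\xi)-g(2\xi)g'(\xi)]}{g(\xi)^2}\ge\frac{0.9}{1.21}\ge\frac12.$$
Also $\upsilon\ge\nu\ge1/(2T)$ and $0<\upsilon'\le2$ on $\mathcal J$.

Suppose (10) fails. Write $\tilde t=|\tilde N|$, and use tildes for values at $\tilde\xi$. Comparing coordinates gives
$$|t_*\nu-\tilde t\tilde\nu|\le\delta,\qquad|t_*\upsilon-\tilde t\tilde\upsilon|\le2\delta,\qquad|N_j\upsilon-\tilde N_j\tilde\upsilon|\le2\delta.$$
The identity
$$t_*\nu(\varrho-\tilde\varrho)=(t_*\upsilon-\tilde t\tilde\upsilon)+\tilde\varrho(\tilde t\tilde\nu-t_*\nu)$$
yields $t_*\nu|\varrho-\tilde\varrho|\le4\delta$, and hence $t_*|\xi-\tilde\xi|\le16\delta T$. Since $N_j\le t_*$,
$$|N_j-\tilde N_j|\,\tilde\upsilon\le2\delta+N_j|\upsilon-\tilde\upsilon|\le34\delta T.$$
Thus $|N_j-\tilde N_j|\le68\delta T^2<1$ for every $j$. This forces $N=\tilde N$, a contradiction, and (10) follows.

**The amplifier.** Choose unit vectors $u_S\in\mathbb R^{6B}$, one for each $S\subseteq[B]$, with pairwise inner products at most $1/2$. They can be chosen greedily among normalized sign vectors. Indeed, a random such vector violates any one constraint with probability at most $e^{-3B/4}<2^{-B}$.

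With $b:=\sqrt3/2$, define
$$h_S(z):=\big(\langle u_S,z\rangle-b\|z\|\big)_+^2.$$
This $C^1$ function and its gradient vanish outside the open cone of half-angle $30^\circ$ about $u_S$. These cones are convex and pairwise disjoint.

Inside the cone, put $\phi:=\langle u_S,z\rangle-b\|z\|$ and $\hat z:=z/\|z\|$. Then
$$\nabla^2h_S=2\nabla\phi\nabla\phi^\top-\frac{2b\phi}{\|z\|}(I-\hat z\hat z^\top).$$
Here $\|\nabla\phi\|^2\le1-b^2=1/4$ and $0\le2b\phi/\|z\|\le2b(1-b)<1/2$. The Hessian is a difference of two positive semidefinite matrices of norm at most $1/2$, so its norm is at most $1/2$. Cutting a segment at the cone boundaries shows that $\sum_Sa_Sh_S$ is $\frac12$-smooth whenever all $|a_S|\le1$.

On the axis of a cone, for $r>0$,
$$\nabla h_S(ru_S)=\theta ru_S,\qquad\theta:=2(1-b)^2\in[1/28,1/27],\tag{11}$$
and every other $h_{S'}$ has zero gradient there. Writing $P_S:=\bigcup_{j\in S}P_j$, we use the coefficients
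$$a_{S,i}:=\mathbb 1\{i\in P_S\}-|P_S|/n.$$
They satisfy $|a_{S,i}|\le1$ and $\sum_ia_{S,i}=0$.

**The seed.** For $|N|=t_*$, let
$$S(N):=\{j:N_j<t_*n_j/n\},\qquad\Omega_N:=\{\omega(\xi,N):\xi\in\mathcal J\}.$$
Let $\chi_0:\mathbb R^{B+2}\to\mathbb R^{6B}$ equal $u_{S(N)}$ within sup-distance $\delta/2$ of $\Omega_N$, and zero away from all these sets. By (10), this is well defined.

Let $\chi$ be the convolution of $\chi_0$ with a product of one-dimensional densities, each a fixed $C^\infty$ bump rescaled to $[-\delta/4,\delta/4]$. Then:

- $\chi=u_{S(N)}$ on $\Omega_N$.
- By (10), $\chi$ vanishes near $\omega(\xi,N)$ whenever $\xi\in\mathcal J$ and $|N|\ne t_*$.
- Every partial derivative of $\chi$ of order at most two has norm at most $C\delta^{-2}$, since it acts on at most two of the densities.

Set $\Gamma(w):=q^2\chi(-\log w)$ on the open positive orthant, and $\Gamma:=0$ elsewhere. Since $\chi$ has compact support, $\Gamma$ is $C^\infty$ and vanishes near $0$.

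On each $\Omega_N$, the second coordinate is nonnegative and is the largest. On the support of $\Gamma$, therefore, $q\le2$ and $q\le2w_l$ for every coordinate $w_l$. Each differentiation in $w_l$ contributes a factor $1/w_l$, and $q^2$ absorbs two such factors. Hence all partial derivatives of $\Gamma$ of order at most two have norm at most $C\delta^{-2}$.

Let $Q(w,z):=\langle\Gamma(w),\sin z\rangle$, with the sine taken coordinatewise. Each entry of $\nabla^2Q$ is at most $C\sqrt B\,\delta^{-2}$ in absolute value. As $B\le T$, we get $\|\nabla^2Q\|\le C_3T^6$ for a numerical $C_3$.

With $\lambda:=\mu/(C_3T^6)$, the components are
$$f_i(w,z):=R_i(w)+\mu\|z\|^2-\lambda Q(w,z)-L\sum_{S\subseteq[B]}a_{S,i}h_S(z).$$
Their smoothness constants are at most $4\mu+\mu+L/2\le L$, and their gradients vanish at $0$. The last term averages to zero. The quadratic terms have curvature at least $2\mu$ and $\lambda Q$ is $\mu$-smooth, so the average is $\mu$-strongly convex. Nothing in this definition depends on $\eta$.

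**The trajectory.** We check inductively that $w_t$ follows the updates of the quadratics $R_i$ alone.

- At times $t\ne t_*$, the map $\Gamma$ vanishes near that trajectory, so $Q$ has no effect. In particular $z_{t_*}=0$.
- At time $t_*$, we have $\nabla_wQ=0$ because $\sin0=0$. Also $\nabla_zQ=q_{t_*}^2u_S$, where $S=S(N)$ and $N_j=(K-1)n_j+Y_j$.

Thus $S=\{j:Y_j<mn_j/n\}$. With $\gamma:=\theta\alpha\le2/27$, (11) gives
$$z_T=\eta\lambda(1-2\xi)^{2t_*}\prod_{l=m+2}^n\big(1-\xi+\gamma a_{S,\sigma_K(l)}\big)\,u_S.\tag{12}$$
All factors are positive, so the iterate does stay on the ray through $u_S$.

Because the coefficients sum to zero over an epoch,
$$\sum_{l=m+1}^na_{S,\sigma_K(l)}=-\sum_{l=1}^ma_{S,\sigma_K(l)}=\sum_{j\in S}\Big(\frac{mn_j}n-Y_j\Big)=X.$$
Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, the logarithm of the $l$th factor in the product is at least $\gamma a_{S,\sigma_K(l)}-2\xi-2\gamma^2$. There are at most $n/2$ factors, so their logarithms sum to at least
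$$\gamma(X-1)-\xi n-\gamma^2n.$$
Moreover, $\eta\lambda\ge1/(4C_3T^7)$, $(1-2\xi)^{2t_*}\ge e^{-5\xi T}$, and $\|x_0\|=\sqrt{B+2}\le T$. Therefore
$$\log\frac{\|z_T\|}{\|x_0\|}\ge\gamma(X-\gamma n)-6\xi T-C\log T\ge\gamma(X-\gamma n)-C_4\,\alpha\frac{T\log T}\kappa$$
for a numerical $C_4$. The last step uses $\xi T=2\alpha T/\kappa\ge1/2$. Since $\alpha/28\le\gamma\le\alpha/27$, the right side is nonnegative under (6) with $C_2:=28C_4$. ∎

### B.4 Proof of Lemma B.3

If $B=n$, then $X=m(n-m)/n\ge2n/9$.

In general, $B\ge4$ gives $n/(2B)\le n_j\le n/2$. The count $Y_j$ is hypergeometric. For $Z_j:=mn_j/n-Y_j$, we have $\mathbb EZ_j=0$ and
$$\mathbb EZ_j^2=n_j\,\frac mn\Big(1-\frac mn\Big)\frac{n-n_j}{n-1}\in\Big[\frac{n_j}9,\frac{n_j}4\Big].$$
Hoeffding's comparison with a binomial variable on $n_j$ trials gives $\mathbb EZ_j^4\le3n_j^2/16$. By Hölder's inequality,
$$\mathbb E(Z_j)_+=\frac12\mathbb E|Z_j|\ge\frac{(\mathbb EZ_j^2)^{3/2}}{2(\mathbb EZ_j^4)^{1/2}}\ge\frac{\sqrt{n_j}}{24}.$$
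Hence $\mathbb EX\ge\sqrt{nB}/34$.

For $l\ne j$, given $Y_j=y$, the count $Y_l$ is hypergeometric with $m-y$ draws from $[n]\setminus P_j$. Thus $\mathbb E[(Z_l)_+\mid Y_j]$ is nondecreasing in $Y_j$, while $(Z_j)_+$ is nonincreasing in $Y_j$. Their covariance is nonpositive, so
$$\operatorname{Var}X\le\sum_j\mathbb EZ_j^2\le n/4.$$
Chebyshev's inequality gives $\mathbb P(X<\sqrt{nB}/68)\le68^2/(4B)=1156/B$. ∎

## C UPPER BOUND

Translate so that $x^*=0$. Write $g_j:=\nabla f_j(0)$ and $\mathsf e_j:=\nabla f_j-\nabla F$. Each $\mathsf e_j$ is $2L$-Lipschitz, $\mathsf e_j(0)=g_j$, and $\sum_j\mathsf e_j=0$. Condition (4) reads
$$\alpha^2\le c\beta,\qquad\alpha\sqrt{ndH}\le c,\qquad H=\log(2n)+\beta n.\tag{13}$$
We take $c\le1/20$, so $\beta\le\alpha\le1/20$. None of the constants $C$ below grows when $c$ is decreased.

### C.1 Adaptive Sums along a Random Permutation

The first lemma limits how well a $p$-dimensional state can predict the next component.

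**Lemma C.1.** *Let $\sigma$ be a uniform permutation of $[n]$. For $0\le t<n$, let $w_t\in\mathbb R^p$ be a function of $\sigma(1),\dots,\sigma(t)$. Fix a subset $W$ of a ball of radius $\rho$, and fix $M$-Lipschitz functions $\varphi_{t,j}:W\to[-1,1]$ with $\sum_{j=1}^n\varphi_{t,j}=0$. Extend these functions by zero outside $W$. For $u>0$, with probability at least $1-2e^{-u}$,*
$$\max_{s\le n}\sum_{t<s}\varphi_{t,\sigma(t+1)}(w_t)\le1+3\sqrt{2n\big(p\log(2+2nM\rho)+u\big)}.$$

*Proof.* Take a $1/(nM)$-net of $W$, contained in $W$, with at most $(1+2nM\rho)^p$ points. Rounding each $w_t\in W$ to the net changes any partial sum by at most $1$.

After rounding, the $t$th term is $a_t(\sigma(t+1))$, where $a_t\in[-1,1]^n$ is determined by the first $t$ indices. This vector belongs to a fixed family $\mathcal A_t$ of zero-sum vectors. We include $0$ in $\mathcal A_t$, and then $|\mathcal A_t|\le N:=(2+2nM\rho)^p$.

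Given the first $t$ indices, the conditional mean of the $t$th term is at most
$$Z_t:=\max_{a\in\mathcal A_t}\frac1{n-t}\sum_{l>t}a(\sigma(l))\ge0.$$
Subtracting the conditional means leaves a martingale whose increments have conditional range at most $2$. Its maximum exceeds $\sqrt{2nu}$ with probability at most $e^{-u}$.

It remains to bound $\sum_tZ_t$. The last $n-t$ indices form a uniform sample without replacement, so for $\lambda>0$,
$$\mathbb E\exp\big(\lambda\sqrt{n-t}\,Z_t\big)\le Ne^{\lambda^2/2}.$$
Put $\Sigma:=\sum_{t<n}(n-t)^{-1/2}\le2\sqrt n$. Jensen's inequality with weights $(n-t)^{-1/2}/\Sigma$ gives
$$\mathbb E\exp\Big(\frac\lambda\Sigma\sum_tZ_t\Big)\le Ne^{\lambda^2/2}.$$
Apply Markov's inequality with $\lambda=\sqrt{2(\log N+u)}$. Outside an event of probability $e^{-u}$, we obtain $\sum_tZ_t\le2\sqrt{2n(\log N+u)}$. Adding the three contributions proves the lemma. ∎

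### C.2 Stability under an Exchange

Fix an epoch, with permutation $\sigma$ and iterates $x_0,\dots,x_n$. Put
$$E_t:=L^2\,\mathbb E\|x_t\|^2+G_*^2.$$
For $1\le r\le t<n$, let $x_t^{(r)}$ be the $t$th iterate from the same starting point when positions $r$ and $t+1$ of $\sigma$ are exchanged.

**Lemma C.2.** *Under (13) with $c$ sufficiently small,*
$$\mathbb E\|x_t^{(r)}-x_t\|^2\le C\eta^2\big(e^{-\beta(t-r)}E_{r-1}+e^{-\beta n}E_0\big).$$

*Proof.* It suffices to prove the bound conditionally on the starting point $x_0$. The two runs first differ at step $r$, and their distance after that step is at most
$$J_r:=\eta\big(2L\|x_{r-1}\|+\|g_{\sigma(r)}\|+\|g_{\sigma(t+1)}\|\big),\qquad\text{where}\quad\mathbb EJ_r^2\le8\eta^2E_{r-1}.\tag{14}$$
They use the same components at steps $r+1,\dots,t$. If $\alpha\le1/n$, their distance grows by a factor at most $(1+\alpha)^n\le e$, and $\beta(t-r)\le1$. The lemma follows in this case.

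Assume now that $\alpha>1/n$, and put $R:=\|x_0\|+\sqrt n\,G_*/L$. If $R=0$, all iterates vanish, so let $R>0$. We have $\|g_j\|\le LR$ for every $j$. Since $1/L<\eta n$,
$$R^2e^{-3H}\le\frac{2nE_0}{L^2}\cdot\frac{e^{-\beta n}}{(2n)^3}\le\eta^2e^{-\beta n}E_0.\tag{15}$$

**Step 1: confining the iterates.** Define
$$U(x):=\|x\|^2+R^2,\qquad\varphi_j(x):=-\frac{\langle\mathsf e_j(x),x\rangle}{3L\,U(x)}.$$
Since $\|\mathsf e_j(x)\|\le2L\|x\|+LR\le3L\sqrt{U(x)}$, we have $|\varphi_j|\le1$. Also $\sum_j\varphi_j=0$.

The numerator has local Lipschitz constant at most $5L\sqrt U$. That of $\varphi_j$ is therefore at most $5/(3\sqrt U)+2\|x\|/U\le4/R$, so $\varphi_j$ is $(4/R)$-Lipschitz.

Using $\langle\nabla F(x),x\rangle\ge0$ and $\|\nabla f_j(x)\|^2\le2L^2U(x)$, we get
$$U(x_{s+1})\le U(x_s)\exp\big(6\alpha\varphi_{\sigma(s+1)}(x_s)+2\alpha^2\big).\tag{16}$$

For $\ell\ge1$, apply Lemma C.1 with $W=\{U\le2e^\ell R^2\}$, $p=d$, $M=4/R$, $\rho=\sqrt2e^{\ell/2}R$ and $u=6\ell H$. Its bound is at most $C\sqrt{nd\ell H}$. By (13), for small $c$,
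$$6\alpha C\sqrt{nd\ell H}+2\alpha^2n\le\ell.$$
We have $U(x_0)\le2R^2$. On the event given by Lemma C.1, if $x_0,\dots,x_{s-1}\in W$, then (16) gives $x_s\in W$. Consequently,
$$\mathbb P\Big(\max_{s\le n}U(x_s)>2e^\ell R^2\Big)\le2e^{-6\ell H}\qquad(\ell\ge1).$$
Taking $\ell=1$, and separately summing this tail over integers $\ell$, gives
$$\mathbb P\Big(\max_s\|x_s\|>3R\Big)\le2e^{-6H},\qquad\mathbb E\max_s\|x_s\|^4\le CR^4.\tag{17}$$

**Step 2: replacing one component.** The exchanged run depends on the future index $\sigma(t+1)$, so we treat all its possible values at once.

Fix $b\in[n]$. Consider the run that uses component $b$ at step $r$ and $\sigma(s)$ at every other step $s$. Write its iterates as $x_s+\Delta_s$. The pair $(x_s,\Delta_s)$ is a function of the first $s$ indices. For $r\le s\le n$, put
$$\delta_s^2:=R^2e^{-3H}(1-\beta)^{s-r},\qquad V_s:=\|\Delta_s\|^2+\delta_s^2,$$
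$$\psi_{s,j}(x,\Delta):=-\frac{\langle\mathsf e_j(x+\Delta)-\mathsf e_j(x),\Delta\rangle}{2L(\|\Delta\|^2+\delta_s^2)}.$$
For $s<r$, set $\psi_{s,j}:=0$. Then $|\psi_{s,j}|\le1$ and $\sum_j\psi_{s,j}=0$.

The numerator has local Lipschitz constant at most $4L\|\Delta\|$ in each of $x$ and $\Delta$. Since $2\|\Delta\|/(\|\Delta\|^2+\delta_s^2)\le1/\delta_s$, the function $\psi_{s,j}$ is $(3/\delta_s)$-Lipschitz. From $1-\beta\ge e^{-2\beta}$ we also get $\delta_s\ge Re^{-3H}$.

Strong convexity of $F$ and smoothness of the component $j=\sigma(s+1)$ give, for $s\ge r$,
$$\|\Delta_{s+1}\|^2\le(1-2\beta+\alpha^2)\|\Delta_s\|^2-2\eta\langle\mathsf e_j(x_s+\Delta_s)-\mathsf e_j(x_s),\Delta_s\rangle.$$
As $\alpha^2\le\beta$, this implies
$$V_{s+1}\le V_s\exp\big(-\beta+4\alpha\psi_{s,\sigma(s+1)}(x_s,\Delta_s)\big).\tag{18}$$

Apply Lemma C.1 with $W=\{\|x\|\le3R,\ \|\Delta\|\le R\}$, $p=2d$, $M=3e^{3H}/R$, $\rho=4R$ and $u=7H$. Its bound is at most $C\sqrt{ndH}$, which is at most $1/(4\alpha)$ for small $c$.

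Let $\mathcal E$ be the event that this bound holds for every $b\in[n]$ and that $\max_s\|x_s\|\le3R$. By (17) and $n\le e^H$,
$$\mathbb P(\mathcal E^c)\le4e^{-6H}.$$

On $\mathcal E$ we have $\|\Delta_r\|\le8\alpha R$, and so $eV_r\le e(64\alpha^2+1/64)R^2\le R^2$. We now use induction on $s$. If the pairs at times $r,\dots,s-1$ lie in $W$, then (18) gives
$$V_s\le e^{1-\beta(s-r)}V_r\le R^2,\tag{19}$$
so the pair at time $s$ lies in $W$ too. Thus (19) holds on $\mathcal E$ for all $s\ge r$ and all $b$.

**Step 3: taking expectations.** For $b=\sigma(t+1)$, we have $x_t+\Delta_t=x_t^{(r)}$. By (14) and (19),
$$\mathbb E\big[\|x_t^{(r)}-x_t\|^2\,\mathbb 1_{\mathcal E}\big]\le8e\,\eta^2e^{-\beta(t-r)}E_{r-1}+eR^2e^{-3H}.$$
The iterates $x_t^{(r)}$ and $x_t$ have the same law. Cauchy–Schwarz and (17) therefore give
$$\mathbb E\big[\|x_t^{(r)}-x_t\|^2\,\mathbb 1_{\mathcal E^c}\big]\le CR^2\sqrt{\mathbb P(\mathcal E^c)}\le CR^2e^{-3H}.$$
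Adding the two bounds and using (15) completes the proof. ∎

### C.3 Proof of Theorem 3.2

**The sampling bias.** Continue with the notation of one epoch. Let $\phi_j(x):=\langle\nabla f_j(x),x\rangle$ and $I:=\sigma(t+1)$. Then
$$\langle\nabla F(x_t),x_t\rangle=\frac1n\sum_{r=1}^n\phi_{\sigma(r)}(x_t).$$
For $r>t$, the pair $(\sigma(r),x_t)$ has the law of $(I,x_t)$. For $r\le t$, it has the law of $(I,x_t^{(r)})$, because exchanging two positions preserves the uniform distribution. Hence
$$\mathcal B_t:=\mathbb E\langle\nabla F(x_t)-\nabla f_I(x_t),x_t\rangle=\frac1n\sum_{r=1}^t\mathbb E\big[\phi_I(x_t^{(r)})-\phi_I(x_t)\big].$$
Smoothness gives
$$|\phi_j(x')-\phi_j(x)|\le\|x'-x\|\big(L\|x\|+L\|x'\|+\|g_j\|\big).$$
At $(j,x,x')=(I,x_t,x_t^{(r)})$, the last factor has second moment at most $5E_t$. By Cauchy–Schwarz, Lemma C.2 and $2\sqrt{ab}\le a+b$,
$$|\mathcal B_t|\le C\eta\,\mathcal M_t,\qquad\mathcal M_t:=E_t+\frac1n\sum_{r=1}^te^{-\beta(t-r)}E_{r-1}+e^{-\beta n}E_0.$$

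**The recursion.** Expand $\|x_t-\eta\nabla f_I(x_t)\|^2$. We have $\langle\nabla F(x),x\rangle\ge\mu\|x\|^2$ and $\mathbb E\|\nabla f_I(x_t)\|^2\le2E_t$. For a numerical constant $C_5$, it follows that
$$\mathbb E\|x_{t+1}\|^2\le(1-2\beta)\,\mathbb E\|x_t\|^2+C_5\eta^2\mathcal M_t.\tag{20}$$

**Solving the recursion.** Decrease $c$ so that $4C_5c\le1$, and define
$$m_\tau:=e^{-\beta\tau}D^2+4C_5\eta G_*^2/\mu.$$
We show by induction that the mean squared distance after $\tau$ updates in total is at most $m_\tau$. This holds at $\tau=0$. Suppose it holds up to time $\tau$, which is position $t<n$ of some epoch.

For $0\le s\le\tau$ we have $e^{-\beta s}m_{\tau-s}\le m_\tau$. Since $e^\beta\le2$, the three terms of $\mathcal M_t$ are at most $1$, $2$ and $1$ times $L^2m_\tau+G_*^2$, respectively. By (20) and $4C_5\alpha^2\le\beta$, the next mean squared distance is at most
$$(1-2\beta+4C_5\alpha^2)m_\tau+4C_5\eta^2G_*^2\le(1-\beta)m_\tau+4C_5\eta^2G_*^2\le m_{\tau+1}.$$
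This completes the induction. ∎

## D PROOF OF THEOREM 3.1

**Upper bound.** If $K\ge32\Lambda K_{\rm nc}$, apply Theorem A.1(i).

Suppose instead that $K<32\Lambda K_{\rm nc}$. Taking $C\ge32$ in (3), the minimum there cannot equal $1$. Therefore
$$K\ge C\Lambda\max\Big\{\frac{\kappa^2}n,\ \kappa\sqrt{\frac{d(\Lambda+\log2n)}n}\Big\}.$$
For $\eta=\Lambda/(\mu nK)$ we have $H=\log(2n)+\Lambda/K\le\log(2n)+\Lambda$. Thus (4) holds when $C$ is large enough.

The definition of $\Lambda$ gives $e^{-\Lambda}D^2\le G_*^2/(\mu^2T^2)$, so Theorem 3.2 yields
$$\mathbb E\|x_n^K-x^*\|^2\le\frac{C\Lambda G_*^2}{\mu^2nK}.$$
Since $\min\{1,K_{\rm nc}/K\}\ge1/(32\Lambda)$, this is at most $C\Lambda^2\mathcal R$.

**Lower bound.** If $\kappa\le n$, then $K_{\rm nc}=\kappa$ and Theorem A.1(ii) applies. If $\kappa>n$, then (3) gives $K\ge\kappa^2/n=K_{\rm nc}$, and Theorem A.1(iii) applies. In either case the error is at least $2^{-33}\min\{D^2,\mathcal R\}=2^{-33}\mathcal R$. Adding coordinates with objective $\frac\mu2\|\cdot\|^2$, initialized at $0$, embeds the instance in $\mathbb R^d$. ∎
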